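\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{McD}{Bounded differences inequality}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\Bhat}{\widehat{\mathbf{B}}^\dagger}
\newcommand{\Btrue}{\mathbf{B}^\dagger}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{\Large\textbf{An elementary proof of the error bound for\\ conditional probability tensor regression}}
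\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression with many categorical responses can be modeled by a low-rank probability tensor or, equivalently, by a mixture of multinomial logistic regressions. The main theorem of Molstad and Zhang bounds the error of the group-penalized estimator of this model when the latent states are known. In this article, we give a short proof of that theorem. The nonlinearity of the likelihood is handled by applying $e^t\ge 1+t$ to a log-likelihood ratio, after which the estimation error satisfies a linear inequality. The likelihood is differentiated only once, and neither self-concordance nor a localization argument is needed. We obtain the original bound, with the same tuning parameter and sample size condition, under a weaker restricted eigenvalue condition and with a smaller failure probability.
\end{abstract}

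\section{Introduction}

This article concerns the accuracy of penalized likelihood estimation when a categorical response $\bY=(Y_1,\dots,Y_M)$ is regressed on a predictor $\bx\in\mathbb{R}^p$. To fix notation, write $[c]=\{1,\dots,c\}$, let $Y_m$ take values in $[c_m]$ with $c_m\geq2$, and put $C=\sum_{m=1}^M c_m$. \citet{MZ} model the conditional probability tensor of $\bY$ as a mixture of $R$ rank-one tensors. Their main result (Theorem 4 there) concerns an idealized M-step, in which the mixture labels of the $n$ subjects are observed. With $s$ relevant predictors, it bounds the estimation error by a multiple of $\{sC/n\}^{1/2}+\{sM\log p/n\}^{1/2}$.

The difficulty is that curvature is assumed only at the true parameter, while the multinomial log-likelihood becomes flat far from it. Our aim is to overcome this difficulty without studying how the Hessian changes from point to point.

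We begin with the closest earlier work. The usual tool is generalized self-concordance \citep{Bach,TLC}: the third derivative of the loss is bounded by the second, and the resulting differential inequality is integrated. \citet{MR} use it to prove the corresponding bound for the vectorized multinomial model, and the sample size condition of \citet{MZ} has the same form and constant as theirs. A second approach is that of \citet{HZ} and \citet{HSYYZ}, who bound a symmetrized Bregman divergence using the optimality conditions and then compare it with the Hessian near the truth.

Several of our ingredients come from this literature. We use the optimality conditions as in \citet[Lemma 1]{HZ} and \citet[Lemma 3.1]{HSYYZ}. The fact that the penalty centers the coefficients appears in \citet{MR} and \citet{MZ}. Our bound on the score is a standard application of the inequality of \citet{McD}. Curvature bounds with a factor of the form $1/(1+t)$ are known in the bandit literature, where they are derived from self-concordance; see \citet[Lemma 9]{FACF} and, for multinomial models, \citet[Lemma 13]{AT}. The idea of comparing a divergence with the second moment of a log-likelihood ratio is found in \citet{BS}.

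This article makes two contributions. First, we show that a direct comparison of this last kind replaces the whole self-concordance analysis. A single chain of inequalities then gives both the cone condition and the error bound. Second, we clarify the hypotheses. Read literally, the restricted eigenvalue in \citet{MZ} is zero because of the shift invariance of the multinomial link. We make no use of this degeneracy, and prove the bound under a weaker condition that can be satisfied. All proofs are in the Supplementary Material at the end of this article.

\section{Model and penalized estimator}\label{sec:model}

\subsection{Mixture of multinomial logistic regressions}

The predictors $\bx_1,\dots,\bx_n\in\mathbb{R}^p$ are nonrandom, with $\sum_{i=1}^n x_{ij}^2=n$ for each $j\in[p]$. Subject $i$ has a state $Z_i\in[R]$ and responses $\bY_i=(Y_{1i},\dots,Y_{Mi})$. Let $\bZ=(Z_1,\dots,Z_n)$, and let $N_r$ be the number of subjects in state $r$.

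A parameter $\bB\in\mathbb{R}^{p\times RC}$ consists of blocks $\bbeta_{mr}\in\mathbb{R}^{p\times c_m}$, $(m,r)\in[M]\times[R]$, placed side by side. We write $\bB_j$ for its $j$th row and $\|\bB\|_{1,2}=\sum_j\|\bB_j\|_2$. With $\sigma(\bv)_k=e^{v_k}/\sum_l e^{v_l}$, the probability vector that $\bB$ assigns to $Y_{mi}$ is
\[
\bq_{mi}(\bB)=\sigma(\bbeta_{mZ_i}^\top\bx_i).
\]

\subsection{The idealized M-step}\label{sec:estimator}

For $\lambda>0$, the estimator is any
\[
\Bhat\in\argmin_{\bB\in\mathbb{R}^{p\times RC}}\big\{\cL(\bB)+\lambda\|\bB\|_{1,2}\big\},
\qquad
\cL(\bB)=-\frac1n\sum_{i=1}^n\sum_{m=1}^M\log[\bq_{mi}(\bB)]_{Y_{mi}}.
\]
A minimizer exists because $\cL$ is continuous and nonnegative. If $\be_k$ denotes the $k$th coordinate vector, the $(m,r)$ block of $\nabla\cL(\bB)$ is
\begin{equation}\label{eq:grad}
\frac1n\sum_{i:\,Z_i=r}\bx_i\{\bq_{mi}(\bB)-\be_{Y_{mi}}\}^\top .
\end{equation}
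The target $\Btrue$ is the representation of the true model with the smallest penalty, and $\cS=\{j:\Btrue_j\neq0\}$ indexes the relevant predictors.

Call a matrix \emph{centered} if every row of every block sums to zero. Subtracting from each row of each block its mean changes no probability, and it strictly lowers the penalty unless the matrix was already centered. Hence $\Btrue$ and $\Bhat$ are both centered.

\section{Statistical analysis of the idealized M-step}\label{sec:theory}

\subsection{Assumptions and error bound}

For a probability vector $\bq$, write
\begin{equation}\label{eq:var}
\Var_{\bq}(\bu)=\bu^\top\{\mathrm{diag}(\bq)-\bq\bq^\top\}\bu=\min_{t\in\mathbb{R}}\sum_k q_k(u_k-t)^2 .
\end{equation}
For a labeling $\bz\in[R]^n$ and a matrix $\Delta\in\mathbb{R}^{p\times RC}$ with blocks $\Delta_{mr}$, define
\[
Q_{\bz}(\Delta)=\frac1n\sum_{i=1}^n\sum_{m=1}^M
\Var_{\sigma(\bbeta_{mz_i}^{\dagger\top}\bx_i)}\big(\Delta_{mz_i}^\top\bx_i\big).
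\]
This is the Hessian quadratic form of \citet{MZ}, written without Kronecker products and with labelings in place of partitions of $[n]$. Let $n_{\min}$ be an integer. We keep their labels for the assumptions.

\begin{itemize}
\item[] \textbf{A1. (Restricted eigenvalue)} The number $\kappa=\kappa(\cS,n_{\min})>0$ satisfies $Q_{\bz}(\Delta)\ge\kappa\|\Delta\|_F^2$ for every $\bz$ that uses each state at least $n_{\min}$ times and every centered $\Delta$ with $\|\Delta_{\cS^c}\|_{1,2}\le3\|\Delta_{\cS}\|_{1,2}$.
\item[] \textbf{A3. (Sampling model)} The pairs $(Z_i,\bY_i)$, $i\in[n]$, are independent and $\Pr(Z_i=r)=\delta_r$. Given $Z_i$, the responses $Y_{1i},\dots,Y_{Mi}$ are independent, and $Y_{mi}$ has distribution $\bq_{mi}(\Btrue)$.
\end{itemize}

The original A1 asks for the same inequality without the word ``centered'', so it implies ours with the same $\kappa$. The original A2, which keeps the $\delta_r$ away from zero and one, is not needed.

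\begin{theorem}\label{thm:main}
Fix $k_1>2$ and $k_2>2$, and set $\lambda=\{C/n\}^{1/2}+\{4Mk_2\log p/n\}^{1/2}$. Assume \textbf{A1}, \textbf{A3}, and condition \textbf{C1} below.
\begin{itemize}
\item[(a)] Conditionally on any value of $\bZ$ with $\min_rN_r\ge n_{\min}$, the bound
\begin{equation}\label{eq:bound}
\|\Bhat-\Btrue\|_F\le\frac{3k_1}{\kappa}\left(\sqrt{\frac{|\cS|\,C}{4n}}+\sqrt{\frac{k_2|\cS|M\log p}{n}}\right)
\end{equation}
holds with probability at least $1-p^{1-k_2}$.
\item[(b)] If $n_{\min}-1\le n\min_r\delta_r$, then \eqref{eq:bound} holds with unconditional probability at least
\[
1-p^{1-k_2}-\sum_{r=1}^R\exp\big[-2n\{\delta_r-(n_{\min}-1)/n\}^2\big].
\]
\end{itemize}
\end{theorem}

The sample size condition is unchanged from \citet{MZ}.
\begin{itemize}
\item[] \textbf{C1. (Sample size)} The quantity $\phi_n=\max_i\|\bx_i\|_2\,k_1\lambda\sqrt{54|\cS|}/(2\kappa)$ satisfies $e^{-\phi_n}+\phi_n-1>\phi_n^2/k_1$.
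\end{itemize}

The original theorem asserts \eqref{eq:bound} with the probability in (b), but with the larger term $p^{1-k_2/2}$ in place of $p^{1-k_2}$. There, $n_{\min}$ is introduced as the observed count $\min_rN_r$, and it also appears in the probability as a fixed threshold. Theorem~\ref{thm:main} covers both readings. For the observed count, apply (a) to each value of $\bZ$ with $n_{\min}=\min_rN_r$; the exponential terms are then unnecessary. For a fixed threshold, apply (b). The restriction on $n_{\min}$ in (b) is implicit in that reading, since the assertion is false without it (Section~\ref{sec:hyp}).

\subsection{Curvature and score bounds}

The proof uses two lemmas. The first contains all that we need to know about the nonlinearity of the link.

\begin{lemma}\label{lem:curv}
For all $\bv,\bu\in\mathbb{R}^c$,
\[
\{\sigma(\bv+\bu)-\sigma(\bv)\}^\top\bu\;\ge\;\frac{\Var_{\sigma(\bv)}(\bu)}{1+\sqrt2\,\|\bu\|_2}.
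\]
\end{lemma}

The second says that the penalty dominates the score $\bG=\nabla\cL(\Btrue)$.

\begin{lemma}\label{lem:score}
Under \textbf{A3}, with $\lambda$ as in Theorem~\ref{thm:main},
$\Pr(\max_j\|\bG_j\|_2>\lambda/2\mid\bZ)\le p^{1-k_2}$.
\end{lemma}

To see how they are used, put
\begin{equation}\label{eq:abd}
d=\|\Bhat-\Btrue\|_F,\qquad a=\sqrt2\max_i\|\bx_i\|_2,\qquad b=\frac{3\lambda\sqrt{|\cS|}}{2\kappa},
\end{equation}
so that \eqref{eq:bound} reads $d\le k_1b$. The two lemmas and the optimality conditions give $d\le b(1+ad)$. Condition \textbf{C1} is used only to solve this linear inequality.

\subsection{Comparison with earlier arguments}

\citet{MZ} defer their proof to a supplement that we have not been able to consult. We therefore compare with the proof of \citet[Theorem 1]{MR}, whose Condition 1 is the counterpart of \textbf{C1}. That proof establishes a third-derivative inequality for the multinomial loss, with constant $\sqrt6\max_i\|\bx_i\|_2$. It then invokes the Taylor bound of \citet{Bach}, proves the cone condition in a separate lemma, and extracts the error bound from an inequality involving $e^{-t}+t-1$. Here, Lemma~\ref{lem:curv} replaces the first two steps, and the single display \eqref{eq:chain} replaces the other two.

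The Hessian comparison of \citet[Lemma 3.2]{HSYYZ}, transferred to this model, would give $de^{-ad}\le b$. Every sufficiently large $d$ satisfies that inequality, so a further argument is needed to localize the estimator. That argument requires $ab\le1/e$, whereas \textbf{C1} allows $ab$ to approach $1/\sqrt3$ when $k_1$ is large. The inequality $d\le b(1+ad)$ excludes large $d$ by itself whenever $ab<1$.

\section{Discussion}

In this article, we derived the error bound of \citet{MZ} from first-order optimality, the inequality $e^t\ge1+t$, and the bounded differences inequality. The proof also shows that \textbf{C1} may be replaced by the weaker condition $ab<1$, with the conclusion $d\le b/(1-ab)$. As $ab\to0$, this replaces the factor $k_1>2$ in \eqref{eq:bound} by a factor tending to one. Like the original theorem, the result treats the states as observed and makes no claim about the iterates of the EM algorithm.

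\bigskip
\begin{center}\Large\textbf{Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}\label{sec:proofs}

We use $e^t\ge1+t$ and its consequence
\begin{equation}\label{eq:exp}
e^{-t}\le\frac1{1+t},\qquad t\ge0 .
\end{equation}
We also use the following result of \citet{McD}.

\begin{McD}
Let $F$ be a function of finitely many independent random variables, and suppose that changing the $l$th variable changes $F$ by at most $h_l$. Then $\Pr(F\ge\E F+t)\le\exp(-2t^2/\sum_lh_l^2)$ for all $t\ge0$.
\end{McD}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Let $\bq=\sigma(\bv)$, $\bq'=\sigma(\bv+\bu)$ and $w_k=\log(q'_k/q_k)$. Then $\bw-\bu$ is a constant vector. Since $\bq$ and $\bq'$ both sum to one, $\min_lw_l\le0\le\max_lw_l$, and so $|w_k|\le\max_lu_l-\min_lu_l\le\sqrt2\|\bu\|_2$. Every real $w$ satisfies $w(e^w-1)\ge w^2/(1+|w|)$: use $e^w\ge1+w$ if $w\ge0$, and \eqref{eq:exp} if $w<0$. Therefore
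\[
(\bq'-\bq)^\top\bu=(\bq'-\bq)^\top\bw=\sum_kq_kw_k(e^{w_k}-1)\ge\frac{\sum_kq_kw_k^2}{1+\sqrt2\|\bu\|_2},
\]
and the numerator is at least $\Var_{\bq}(\bu)$ by \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Condition on $\bZ$. By \eqref{eq:grad}, $\bG_j$ is the sum of the $nM$ independent mean-zero vectors $(x_{ij}/n)\{\bq_{mi}(\Btrue)-\be_{Y_{mi}}\}$, each placed in its block $(m,Z_i)$. Since
\[
\E\|\bq_{mi}(\Btrue)-\be_{Y_{mi}}\|_2^2=1-\|\bq_{mi}(\Btrue)\|_2^2\le1-1/c_m\le c_m/4,
\]
we have $\E\|\bG_j\|_2\le(\E\|\bG_j\|_2^2)^{1/2}\le\{C/(4n)\}^{1/2}$. Changing $Y_{mi}$ changes $\|\bG_j\|_2$ by at most $\sqrt2|x_{ij}|/n$, and the squares of these numbers sum to $2M/n$. The bounded differences inequality with $t=\{Mk_2\log p/n\}^{1/2}$ gives $\Pr(\|\bG_j\|_2>\lambda/2)\le p^{-k_2}$. Now sum over $j\in[p]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
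(a) By Lemma~\ref{lem:score}, it suffices to prove $d\le k_1b$ when $\max_j\|\bG_j\|_2\le\lambda/2$, with $a,b,d$ as in \eqref{eq:abd}. Let $\Delta=\Bhat-\Btrue$. By \eqref{eq:grad}, the Frobenius inner product $D=\langle\nabla\cL(\Bhat)-\bG,\Delta\rangle$ equals
\[
\frac1n\sum_{i=1}^n\sum_{m=1}^M\{\bq_{mi}(\Bhat)-\bq_{mi}(\Btrue)\}^\top\Delta_{mZ_i}^\top\bx_i .
\]
To bound $D$ from below, apply Lemma~\ref{lem:curv} to each term, noting that $\sqrt2\|\Delta_{mZ_i}^\top\bx_i\|_2\le ad$.

To bound $D$ from above, use the optimality of $\Bhat$: row $j$ of $\nabla\cL(\Bhat)$ has norm at most $\lambda$, and it equals $-\lambda\Bhat_j/\|\Bhat_j\|_2$ if $\Bhat_j\ne0$. Thus row $j$ contributes at most $(3\lambda/2)\|\Delta_j\|_2$ to $D$. If $j\notin\cS$, then $\Delta_j=\Bhat_j$, and the row contributes at most $-(\lambda/2)\|\Delta_j\|_2$. Together with the Cauchy--Schwarz inequality, these bounds give
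\begin{equation}\label{eq:chain}
0\;\le\;\frac{Q_{\bZ}(\Delta)}{1+ad}\;\le\;D\;\le\;\frac\lambda2\big(3\|\Delta_{\cS}\|_{1,2}-\|\Delta_{\cS^c}\|_{1,2}\big)\;\le\;\frac{3\lambda}2\sqrt{|\cS|}\,d\;=\;\kappa bd .
\end{equation}
In particular, $\|\Delta_{\cS^c}\|_{1,2}\le3\|\Delta_{\cS}\|_{1,2}$. Since $\Delta$ is centered (Section~\ref{sec:estimator}), \textbf{A1} gives $Q_{\bZ}(\Delta)\ge\kappa d^2$. Hence $d\le b(1+ad)$, that is, $(1-ab)d\le b$.

Finally, \textbf{C1} and \eqref{eq:exp} give
\[
\frac{\phi_n^2}{k_1}<e^{-\phi_n}+\phi_n-1\le\frac{\phi_n^2}{1+\phi_n},
\]
so $k_1>1+\phi_n$. Since $\phi_n=\sqrt3\,k_1ab\geq k_1ab$, it follows that $1-ab>1/k_1$. Thus $d\le k_1b$.

(b) The bounded differences inequality for $F=-N_r/n$, with $t=\delta_r-(n_{\min}-1)/n\ge0$, gives $\Pr(N_r\le n_{\min}-1)\le e^{-2nt^2}$. Sum over $r\in[R]$ and apply (a).
\end{proof}

\section{Remarks on the hypotheses}\label{sec:hyp}

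This section explains the two points at which our statement differs in form from the original. It is not used in the proof.

\paragraph{Centering in A1.}
Let $j\in\cS$, and let $\Delta$ have all ones in row $j$ and zeros elsewhere. Then $\Delta$ lies in the cone, but each $\Delta_{mr}^\top\bx_i$ is a constant vector, so $Q_{\bz}(\Delta)=0$. Without centering, therefore, no positive $\kappa$ exists when $\cS\ne\emptyset$.

With centering, the condition can hold. Suppose that all entries of all $\sigma(\bbeta_{mr}^{\dagger\top}\bx_i)$ are at least $\epsilon>0$, and that $n^{-1}\sum_{i\in\mathcal{A}}\bx_i\bx_i^\top\succeq\gamma I_p$, with $\gamma>0$, whenever $|\mathcal{A}|\ge n_{\min}$. For centered $\Delta$, the entries of $\Delta_{mr}^\top\bx_i$ sum to zero, so by \eqref{eq:var} its variance is at least $\epsilon\|\Delta_{mr}^\top\bx_i\|_2^2$. Hence \textbf{A1} holds with $\kappa=\epsilon\gamma$.

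\paragraph{The range of a fixed threshold.}
The restriction in Theorem~\ref{thm:main}(b) cannot be dropped, even with the original term $p^{1-k_2/2}$. Take $R=p=2$, $k_2=4$, $n$ a multiple of $6$, $n_{\min}=n/2$, and
\[
\bx_i=\sqrt2\,\big(\cos(2\pi i/3),\ \sin(2\pi i/3)\big)^\top .
\]
Fix a centered $\Btrue\neq0$ whose state-$2$ blocks vanish. Any $n/2$ subjects include two of the three design points at least $n/12$ times each. By the previous paragraph, \textbf{A1} holds with a $\kappa$ that depends on neither $n$ nor $\delta_1$. Then $b/\lambda$ is constant, and \textbf{C1} holds for large $n$. Fix $\delta_1\in(0,1/2)$ so small that $4\delta_1k_1b\le\lambda/4$. The probability asserted for \eqref{eq:bound} would tend to $1/2$ as $n\to\infty$.

On the other hand, with probability at least $7/8-o(1)$ we have $\max_j\|\bG_j\|_2\le\lambda/2$ and $N_1\le2\delta_1n$. Suppose that $d\le k_1b$ also holds, and take $j\in\cS$. Since $b\to0$, the optimality condition shows that the state-$1$ part of row $j$ of $\nabla\cL(\Bhat)$ has norm $\{1-o(1)\}\lambda$. The same part of $\nabla\cL(\Bhat)-\bG$ therefore has norm at least $\{1/2-o(1)\}\lambda$. But $\sigma$ is $1$-Lipschitz, so by \eqref{eq:grad} this norm is at most $2(N_1/n)d\le\lambda/4$. This is a contradiction for large $n$, so \eqref{eq:bound} has probability at most $1/8+o(1)$.

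\end{document}
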